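\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{definition}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Cor}[equation]{Corollary}
\newtheorem{Lem}[equation]{Lemma}
\newtheorem{Pro}[equation]{Proposition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbf{R}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\lev}{\operatorname{lev}}

\title[Polynomial freezing and Hilbert space]{Polynomial freezing of committee rankings characterizes Hilbert space in infinite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $n$ members of a committee hold rankings in a normed space. In each round, every member adopts the average of the rankings within distance one of their own. In a Hilbert space this process, the Hegselmann--Krause dynamics, is known to stop after $O(n^4)$ rounds.

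We prove that no other infinite dimensional Banach space admits a polynomial bound. In each of them, for some $\alpha>0$ and all large $n$, there are initial rankings that keep changing for $\exp(n^{\alpha})$ rounds.

The same lower bound holds in finite dimensions whenever the parallelogram law fails by $\delta>0$ and the dimension is large in terms of $\delta$.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that the members of a committee score a list of candidates. After each round of discussion, they each adopt the average of the rankings within distance one of their own. This is the Hegselmann--Krause rule, \cite{HK}. Eventually nobody moves and the committee is frozen. How long this takes may depend on the norm used to compare two rankings.

Colding and Minicozzi, \cite{CM}, studied committees whose rankings lie in a Banach space. Their exponential decay holds for every norm, provided that everyone listens to everyone else, while their estimates for the variance use an inner product. They also proposed normalizing the weights by the total influence on a member, which for a sharp cutoff leads to the rule above. It is natural to ask whether fast convergence really needs an inner product.

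We will see that it does. An infinite dimensional Banach space has polynomial freezing time if and only if it is isometric to a Hilbert space; see Corollary \ref{c:main}. In all other cases the worst freezing time is at least $\exp(n^\alpha)$.

This follows from a finite dimensional statement, Theorem \ref{t:main}. One pair of vectors that violates the parallelogram law is enough, once the dimension is large compared to the size of the violation. For instance, it is enough to cut two small caps off a Euclidean ball of high dimension. Our argument does not decide what happens in low dimensions, and the exponent $\alpha$ that it gives is very small.

Chazelle, \cite{Ch}, bounded the freezing time by $n^{O(n)}$, allowing shapes other than the Euclidean ball, and asked for a polynomial bound in fixed dimension. For the Euclidean norm this was proven in \cite{BBCN} and improved in \cite{EB} and \cite{Ma}, where the bound is $O(n^4)$ in all dimensions. There are quadratic lower bounds in \cite{BBCN}, \cite{WH} and a cubic one in \cite{Cu}.

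The closest earlier work is by Proskurnikov and Zabarianska, \cite{PZ}. They show that, for $\ell_p$ norms with $p\ne2$ in dimension at least three, one member can cycle forever among four stubborn members who never move. Like them, we use that an average can be far from all of the points being averaged; cf.\ \cite{Ga}, \cite{Kl}. Here, however, nobody is stubborn, and most of the work is to make ordinary members stay almost in place for a long time. Holding a member in place by reflecting the system through it appears in \cite{Ch}. We also use rotor walks, with an estimate in the manner of Holroyd and Propp, \cite{HP}, random linear codes, and the polynomial designs of \cite{NW}.

\section{The equation}

Let $\Gamma$ be a set of $n$ members and $\cB$ a real normed space. The ranking map $u:\Gamma\times\ZZ_+\to\cB$ satisfies
\begin{align}\label{e:HK}
u(v,t+1)=\frac{1}{|N(v,t)|}\sum_{\tilde v\in N(v,t)}u(\tilde v,t)\,,
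\end{align}
where $N(v,t)=\{\tilde v:\|u(\tilde v,t)-u(v,t)\|\le1\}$. This is the model of \cite[Subsection 14.2]{CM} when the influence function is the indicator of $[0,1]$ and members count themselves among their neighbors. Two points \emph{see} each other if their distance is at most one.

The freezing time is the first time from which $u$ is constant in $t$. Let $T_\cB(n)$ be its supremum over all initial rankings. This is nondecreasing in $n$, since extra members can be placed far away. Set
\begin{align}
\dfc(\cB)=\sup\left\{\|x+y\|^2+\|x-y\|^2-2\,:\,\|x\|^2+\|y\|^2=1\right\}.
\end{align}
By \cite{JN}, this vanishes exactly when the norm comes from an inner product.

\begin{Thm}\label{t:main}
Given $\delta>0$, there exist $D_0$, $n_0$ and $\alpha>0$ so that if $\dfc(\cB)\ge\delta$ and $D_0\le\dim\cB\le\infty$, then
\[
T_\cB(n)\ge\exp(n^\alpha)\quad\text{for all }n\ge n_0\,.
\]
\end{Thm}

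\begin{Cor}\label{c:main}
For an infinite dimensional Banach space $\cB$, the following are equivalent:
\begin{itemize}
\item $\cB$ is isometric to a Hilbert space.
\item $T_\cB(n)=O(n^4)$.
\item $T_\cB(n)\le\exp(n^{o(1)})$.
\end{itemize}
\end{Cor}

\begin{proof}
The rankings stay in the span of the initial ones, and the freezing time in Euclidean space is $O(n^4)$ uniformly in the dimension, \cite[Theorem 1.1]{Ma}. Thus the first statement implies the second, which implies the third. The third implies the first by Theorem \ref{t:main}.
\end{proof}

\subsection{An example}
For any $\eta>0$, the corollary applies to $\ell_2$ with the norm $\max\{|x|,(1+\eta)|x_1|\}$. This norm is within a factor $1+\eta$ of the Hilbert norm and equals it on a hyperplane. The proof must therefore extract everything from one small non-Euclidean piece of the space, and use only Euclidean geometry elsewhere.

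\subsection{The construction}
A few single members, the \emph{messengers}, will travel through an array of large blocs, the \emph{anchors}. No two anchors see each other. A messenger jumps to the barycenter of the anchors that it sees, so heavier and heavier anchors can lead it along a track. The non-Euclidean piece is used once on each track, to let the messenger escape from the heaviest anchors and start over.

Each visit pulls the anchors slightly, and we arrange for these pulls to cancel. Cancellation is impossible at the edge of a finite array. We therefore route the messengers so that they need exponential time in $L$ to travel distance $L$, while the array out to that distance has only polynomially many members.

\section{A model space}

Let $H$ be the space of finitely supported real sequences indexed by $\ZZ$, with Euclidean norm $|\cdot|$ and basis $e_i$. A \emph{model} is a normed space $Y=E\oplus H$, where $\dim E=3$, so that for $x\in E$ and $h\in H$:
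\begin{enumerate}
\item[(M1)] $\|x+h\|$ depends only on $x$ and $|h|$, and $\|h\|=|h|$.
\item[(M2)] The norm on $E$ is not Euclidean.
\item[(M3)] For some Euclidean norm $|\cdot|$ on $E$, we have
\[
|x+h|:=(|x|^2+|h|^2)^{1/2}\le\|x+h\|\,.
\]
\end{enumerate}
By convexity, $\|x+h\|$ is nondecreasing in $|h|$. In particular, $\|x+h\|\ge\|x\|$. We write $Y_D=E\oplus\RR^D\subset Y$.

\begin{Thm}\label{t:model}
For each model there exist $D$, $n_0$ and $\alpha,\eps_0>0$ with the following property. If $\cB$ is $Y_D$ with any norm that is within a factor $1+\eps_0$ of $\|\cdot\|$, then $T_\cB(n)\ge\exp(n^\alpha)$ for $n\ge n_0$.
\end{Thm}

\begin{proof}[Proof of Theorem \ref{t:main}, assuming Theorem \ref{t:model}]
If the theorem fails, then there are spaces $\cB_j$ and integers $n_j\ge j$ with $\dim\cB_j\ge j$, $\dfc(\cB_j)\ge\delta$ and $T_{\cB_j}(n_j)<\exp(n_j^{1/j})$. Choose three dimensional subspaces with defect at least $\delta/2$ and identify them with $\RR^3$ by Auerbach bases.

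By Dvoretzky's theorem, the $\cB_j$ contain $(1+o(1))$-Euclidean subspaces whose dimensions tend to infinity. We will also use Milman's theorem; see \cite{MS} for both. It says that, given $m$, $N$ and $\eta>0$, any $N$ functions that are $1$-Lipschitz on a Euclidean sphere of sufficiently high dimension all oscillate by less than $\eta$ on the sphere of some $m$-dimensional subspace. Apply this to the functions $h\mapsto\frac12\|x+h\|$, with $x$ in finer and finer nets of larger and larger balls in $\RR^3$.

A diagonal argument gives linear maps $\RR^3\oplus\RR^{m_j}\to\cB_j$, with $m_j\to\infty$, so that a subsequence of the pulled back seminorms converges. The convergence is locally uniform on each finite dimensional subspace, and the limit on $\RR^3\oplus\bigcup_m\RR^m$ satisfies (M1). The symmetry $h\mapsto-h$ gives $\|x+h\|\ge\max\{\|x\|,|h|\}$, so the limit is a norm. It is not Euclidean on $\RR^3$.

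Split $\bigcup_m\RR^m$ orthogonally as $\RR^3\oplus H$ and let $E=\{(x,\eta x,0):x\in\RR^3\}$. For small $\eta>0$, the space $E\oplus H$ satisfies (M1) and (M2). It satisfies (M3) because the norm dominates the Euclidean norm of $(\eta x,h)$. For large $j$ in the subsequence, $\cB_j$ therefore contains a space to which Theorem \ref{t:model} applies. This contradicts the choice of $n_j$.
\end{proof}

We now fix a model and prove Theorem \ref{t:model}.

\section{Escaping from three anchors}

The next lemma is the only place where (M2) is used. A messenger at the point $o$ sees three anchors and jumps to their barycenter $c$, from which it sees none.

\begin{Lem}\label{l:escape}
There are a lattice $\Lambda_E\subset E$, points $a_1,a_2,a_3\in\frac12\Lambda_E$ that are distinct modulo $\Lambda_E$, a convex combination $c$ of the $a_i$ with positive coefficients, and a point $o\ne c$ so that the following hold. Here $\cK=\{a_1,a_2,a_3\}+\Lambda_E$ and $I$ is the segment from $2o-c$ to $c$.
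\begin{enumerate}
\item[(a)] Distinct points of $\cK$ are more than one apart.
\item[(b)] $\|o-a_i\|=1$, and all other distances from $I$ to $\cK$ exceed one.
\item[(c)] The segments $\pm I+\lambda$, $\lambda\in\Lambda_E$, are more than one apart from each other.
\end{enumerate}
\end{Lem}

\begin{proof}
Consider the unit vectors $v$ for which some plane $P$ through the origin satisfies $\|x+tv\|\ge\|x\|$ for all $x\in P$ and $t\in\RR$. They form a closed set. By a theorem of James, \cite{J}, this set is the whole sphere only if $E$ is Euclidean. The directions of the segments contained in the unit sphere have measure zero, \cite{ELR}. Choose $v$ outside both sets.

Give the plane $\bar E=E/\RR v$ the quotient norm. Each $x\in\bar E$ has a unique lift $\phi(x)\in E$ of least norm. The map $\phi$ is continuous and commutes with all real scalars, but it is not linear. Call a line in $\bar E$ singular if $\phi$ does not agree with a linear map near its nonzero points. There are at least three singular lines. Otherwise $\phi$ would be linear on each of four quadrants and, being odd, would be linear.

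For a unit vector $x\in\bar E$, choose a unit vector $z$ with $\|z+x\|=\|z-x\|$. This common value $b$ is at least one. If $b=1$, then the unit circle is the parallelogram with vertices $\pm x\pm z$, and $x$ is the midpoint of a side. This can happen on at most two lines, so we can take $x$ on a singular line with $b>1$. Then, for integers $i$ and $j$,
\begin{align}\label{e:lattice}
\|ix+jz\|>1\quad\text{if }|i|+|j|\ge2\,.
\end{align}
Indeed, we may assume $i\ge j\ge0$. The norm is $ib$ if $i=j$, at least $ib-1$ if $i=j+1$, and at least $i-j$ in general.

Since $x$ is singular, there are unit vectors $x'=sx+tz$ arbitrarily close to $x$ with $\phi(x')\ne s\phi(x)+t\phi(z)$. Here $s>0$ and $t\ne0$. Changing the sign of $z$ makes $t>0$. Set
\[
o=-\phi(x),\qquad a_1=0,\qquad a_2=o-\phi(x'),\qquad a_3=o+\phi(z)\,,
\]
and let $c$ be the barycenter of $a_1,a_2,a_3$ with weights $s,1,t$. Then $c-o$ is a nonzero multiple of $v$. Let $\Lambda_E$ be generated by $2a_2$, $2a_3$ and $Nv$, where $N$ is large.

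We first check the distances in $\bar E$ in the limit $x'=x$. The image of $\frac12\Lambda_E$ is then $Z=\{ix+jz:i+j\text{ even}\}$. The image of $\cK-o$ is $\{x,-x,z\}+2Z$, which does not contain $-z$. The segments in (c) project to the points of $\pm x+2Z$. By \eqref{e:lattice}, all of the nonzero projected distances in question exceed one, apart from those from $o$ to $a_1,a_2,a_3$. This persists for $x'$ near $x$.

Projecting does not increase distances. Translates by nonzero multiples of $Nv$ are far apart when $N$ is large. Finally, uniqueness of the lifts shows that every point of $I$ other than $o$ is more than one from each $a_i$.
\end{proof}

\section{Tracks}

We now lay out the points that the messengers will visit. They are of two kinds, \emph{forks} and \emph{stations}. Two tracks, labeled $\sigma=\pm1$, leave each fork. Each track carries a finite sequence of stations and leads to another fork. We write $y_s$ for the position of $s$, and $s^+$ for the station or fork that follows a station $s$.

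Let $\Lambda_0\subset Y$ be generated by $\Lambda_E$ and the vectors $100e_i$. Let $\cG$ be the group generated by the translations in $\Lambda_0$, the map $y\mapsto-y$, and the shift $e_i\mapsto e_{i+1}$. For $i\in\ZZ$ and $0\le l\le3$, set
\[
p_{4i+l}=50(e_i+e_{i+l+1})\,,\qquad\lambda_{4i}=100e_i\,,
\]
and let $\lambda_{4i+1},\lambda_{4i+2},\lambda_{4i+3}$ be a fixed basis of $\Lambda_E$. The forks are the points $\pm(c+p_j+\lambda)$ with $\lambda\in\Lambda_0$. Track $\sigma$ will lead
\begin{align}\label{e:route}
\text{from }\pm(c+p_j+\lambda)\text{ to }\pm(c+p_{j+1}+\lambda+\sigma\lambda_j)\,.
\end{align}
The points of the sets $\cK+p_j+\Lambda_0$ are the \emph{terminal anchors}. They lie in $\frac12\Lambda_0$.

We construct the eight tracks leaving $c+p_0,\dots,c+p_3$ and obtain the rest from $\cG$. The whole configuration is called the \emph{network}.

\subsection{Near a fork}\label{s:fork}
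Use coordinates centered at the fork. This subsection takes place in the slice parallel to $H$, where the norm is Euclidean. Fix $\varrho\in(0.9,1)$ with $\varrho^2+|c-o|^2/4>1$. The fork has three \emph{guides}, which are more than one apart:
\[
g_0=e_1,\qquad g_1=\varrho\left(-\tfrac35e_1+\tfrac45e_2\right),\qquad g_2=\varrho\left(-\tfrac35e_1-\tfrac45e_2\right).
\]
A messenger at the fork will always see $g_1$ and $g_2$, and it will take track $+$ when it also sees $g_0$. Accordingly, the first stations of the two tracks are at
\begin{align}\label{e:first}
y^-=\tfrac12(g_1+g_2)\,,\qquad y^+=\tfrac13(g_0+g_1+g_2)\,.
\end{align}
These are distinct negative multiples of $e_1$.

Track $\sigma$ begins with the segment from $y^\sigma$ to $y^\sigma+5e_3$, which does not see $g_0$. Put stations at $y^\sigma+i\ell_0e_3$ for $0\le i\le\lceil1/\ell_0\rceil$. Here $\ell_0$ is small and chosen so that no station is at distance exactly one from a guide. The rest of the segment sees no guide.

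To undo the pull of these stations on the guides, we add stations called \emph{pullers}:
\begin{itemize}
\item Let $g\in\{g_1,g_2\}$, and let $y$ be the fork or one of the above stations on track $\sigma$ that sees $g$. Then track $\sigma$ gets two pullers of $g$, at $g+\frac12(g-y)\pm\nu$.
\item Track $+$ gets two pullers of $g_0$, at $\frac74e_1\pm\nu$.
\item Track $-$ gets three pullers of $g_0$, at $\frac56e_1+\nu_i$, where $\nu_1+\nu_2+\nu_3=0$.
\end{itemize}
The various vectors $\nu$ lie in the span of $e_4,e_5$ and have fixed, pairwise nonparallel directions. Their lengths are chosen to put each puller at distance $(1-\ell^2/2)^{1/2}$ from its guide, where $\ell$ is small. These lengths exceed $1/2$, so the pullers stay apart as $\ell\to0$. Comparing $e_2$-coordinates for the pullers of $g_1,g_2$, and $e_1$-coordinates for those of $g_0$, shows that a puller sees no other guide.

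The track passes through a puller $y$ along the segment from $y-5e_6$ to $y+5e_6$, with consecutive stations at $y+i\ell e_6$ for $-1\le i\le3$. The puller is then the only station on this segment that can see a guide. The station just before a puller is a \emph{steering station}.

The \emph{viewers} of a guide on track $\sigma$ are the stations on that track that see it, together with the fork, except that the fork is not a viewer of $g_0$ on track $-$. By construction:
\begin{enumerate}
\item[(V)] On each track, $g_1$ and $g_2$ are the means of their viewers. On track $\sigma$, the guide $g_0$ has three viewers, with mean $g_0+\sigma e_1/6$.
\end{enumerate}

\subsection{Completing the tracks}
Track $\sigma$ from $c+p_j$ ends with the two segments joining
\[
o+\tfrac\sigma2(c-o)+5e_6\,,\qquad o+\tfrac\sigma2(c-o)\,,\qquad o\,,
\]
translated by $p_{j+1}+\sigma\lambda_j$. By (M3) and the choice of $\varrho$, they do not see the guides of the next fork. The endpoint is the \emph{last station} of the track. Two tracks end there, and we count their last stations separately.

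The free ends of all of these segments lie in
\[
U=\{x+h: h\text{ is more than }4\text{ from every vector with coordinates in }50\ZZ\}\,.
\]
Points of $U$ are more than two from all forks, guides and terminal anchors. The intersection of $U$ with a large finite dimensional coordinate subspace is connected, and $\cG$ acts freely on $U$.

Moreover, a compact set in this intersection comes within distance three of only finitely many of its images. This is because a long shift makes the supports modulo $100$ disjoint. The same is true with the segments included, and distinct images of the segments are disjoint by Lemma \ref{l:escape}(c). Thus we can join the segments of each track by polygonal arcs in $U$ that are in general position. All tracks are then embedded, and they are disjoint apart from their common endpoints. We join the segments so that the last puller on each track is a puller of $g_1$.

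\subsection{Wells}
For $0<r<1$, set $\|y\|_r=\|y+rh\|$, where $h\in H$ is a unit vector orthogonal to $y$. The \emph{well} with center $y$ is
\[
W(y,r)=\{y':\|y'-y\|_r<1\}\,.
\]
It describes the points that see an anchor placed at distance $r$ from $y$ in a new direction. It is a centrally symmetric neighborhood of $y$. By (M3), its closure lies in the Euclidean ball of radius $(1-r^2)^{1/2}$ about $y$. We only use $r>0.99$ so close to one that this ball lies in the open unit ball of $\|\cdot\|$ about $y$.

\begin{Lem}\label{l:wells}
We can choose the remaining stations, an integer level $\lev(s)$ for each station, and a well $W_s=W(y_{s^+},r_s)$ for each station that is not last, all invariant under $\cG$, so that:
\begin{enumerate}
\item[(W1)] The last stations, and only these, have the highest level.
\item[(W2)] $W_s$ contains $s$, and all other stations in $W_s$ have higher level.
\item[(W3)] If $y$ is a fork, a guide, a terminal anchor, or a station outside $W_s$, then $\|y-y_{s^+}\|_{r_s}>1$.
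\item[(W4)] If $s$ is steering, then $r_s=r_{s^+}$. Each of $W_s$ and $W_{s^+}$ contains exactly three stations, namely its center and the two adjacent ones.
\end{enumerate}
\end{Lem}

\begin{proof}
Order the eight tracks. Apart from the last stations, the level will increase along each track and from one track to the next. We make our choices in this order.

The stations placed so far form equally spaced runs. For the stations of a run other than its final one, use one value of $r$, with $1-r^2$ slightly larger than the square of the spacing. If $\ell_0$ and $\ell$ are small, these wells meet no part of the network except their own segment. If $1-r^2$ is close enough to the square of the spacing, they miss the stations before the run. This gives (W2) for these wells, and also (W4).

Next consider the arc from the final station of a run to the next run or to the end of the track. Take $r$ so close to one that the closed wells centered on the arc miss the following: all stations of lower level, all other images of the arc, and all forks, guides and terminal anchors. There are finite sequences in the arc, from its beginning to its end, in which each point lies in the well centered at the next. Use a shortest one as the sequence of stations. If the well centered at some term contained a term two or more places earlier, then we could shorten the sequence. This gives (W2).

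Finally, increase all of the $r$'s slightly. If $\|y\|_r=1$, then $\|y\|<1$, so convexity shows that $\|y\|_r$ strictly increases with $r$ there. This gives (W3).
\end{proof}

Modulo $\cG$, only finitely many of our inequalities are close to equality. We can therefore contract the $E$-coordinates of the network, and $\Lambda_E$ with them, by a factor slightly less than one without violating any strict inequality. We keep the same notation. Lemma \ref{l:escape} and $\|x+h\|\ge\|x\|$ now give:
\begin{enumerate}
\item[(N1)] A last station sees exactly three terminal anchors, and the next fork is their barycenter with fixed positive weights. No other station and no fork sees a terminal anchor.
\item[(N2)] No two of the guides and terminal anchors see each other. The only stations and forks that see a guide are its viewers.
\item[(N3)] A fork sees no other fork, and it sees no station outside the four tracks that leave it or lead to it.
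\end{enumerate}
The inequalities asserted here are strict, except that $g_0$ is at distance one from its fork.

The eight tracks use only $d_0$ consecutive coordinates of $H$, for some $d_0$. For $D>10d_0$, we read the indices $i$ modulo $D$ and get a network in $Y_D$, with $j$ taken modulo $4D$. From now on $\Lambda_0$ denotes the corresponding lattice in $Y_D$. Each point of the network has at most $d_0$ coordinates in $\RR^D$ that are not multiples of $100$. Two points for which these sets of coordinates are disjoint are more than four apart. Hence (W1)--(W4) and (N1)--(N3) still hold, with margins independent of $D$.

\section{Anchors}

We next realize each well by anchors. Each anchor must also be seen from the opposite side, by another copy of the network. A random code provides enough copies while keeping them apart.

\begin{Pro}\label{p:anchors}
For large $D$, there are a lattice $\Lambda\subset Y_D$ containing $\Lambda_0$ and a finite set $\cA_s$ of anchors for each well $W_s$ so that the following hold. Here the network is enlarged by its $\Lambda$-translates, and the sets $\cA_s$ are equivariant under $\Lambda$ and $y\mapsto-y$.
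\begin{enumerate}
\item[(A1)] Translates of the original network by different cosets of $\Lambda_0$ are more than one apart in the Euclidean norm.
\item[(A2)] $y_{s^+}$ is in the interior of the convex hull of $\cA_s$.
\item[(A3)] An anchor $a\in\cA_s$ sees no other anchor, no guide and no fork. It sees exactly the stations in $W_s$ and in $2a-W_s$, each at distance less than one.
\item[(A4)] Let $a\in\cA_s$. If $s$ is not steering, then $2a\in\Lambda$. If $s$ is steering, then $2a-W_s$ is a $\Lambda$-translate of $W_{s^+}$.
\end{enumerate}
\end{Pro}

\begin{proof}
We choose a large prime $q$ first and $D$ afterwards. Set
\[
\eps=50/q,\qquad\Lambda_1=\Lambda_0/q,\qquad m_0=\lceil0.6\,\eps^{-2}\rceil,\qquad m_s=\lceil r_s^2\eps^{-2}\rceil\,.
\]
The constants in $O(\eps)$ and $O(\eps^2)$ will not depend on $q$ or $D$. The $\RR^D$-coordinates of vectors in $\Lambda_1$ are even multiples of $\eps$.

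\emph{The lattice.} Let $G$ be a vector space over $\FF_q$ with $D^{m_0+1}\le|G|<qD^{m_0+1}$. Let $\Lambda/\Lambda_0$ be the kernel of a uniformly random linear map $\Lambda_1/\Lambda_0\to G$. Each nonzero class is in the kernel with probability $1/|G|$. By a union bound, the following holds with probability tending to one as $D\to\infty$:
\begin{enumerate}
\item[(L)] Every vector in $\Lambda\setminus\Lambda_0$ has more than $m_0$ coordinates in $\RR^D$ that are not multiples of $100$.
\end{enumerate}
Such a vector has squared length at least $2.4-O(\eps^2)$, even after $O(d_0)$ coordinates are discarded. This gives (A1).

\emph{Candidates.} It suffices to treat the wells on the eight tracks and their $D$ shifts. Let $\zeta_s$ be the sum of the centers of $W_s$ and $W_{s^+}$ if $s$ is steering, and zero otherwise. In both cases $\zeta_s-W_s$ is a well of the network. Property (A4) will follow from $2a-\zeta_s\in\Lambda$.

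Let $|\cdot|_1$ be the $\ell_1$ norm in the natural basis of $\frac12\Lambda_1$. Rounding coordinates gives $b_0\in\frac12(\zeta_s+\Lambda_1)$ with $|b_0-y_{s^+}|_1\le d_0+3$. Let $B_s$ consist of the points $b_0\pm(d_0+5)f$, where $f$ runs through this basis. Each $b\in B_s$ has at most $d_0+1$ nonzero coordinates in $\RR^D$, and $\|b-y_{s^+}\|=O(\eps)$. The convex hull of $B_s$ contains the $|\cdot|_1$-ball of radius two about $y_{s^+}$.

A \emph{slot} is a triple $(s,b,i)$ with $b\in B_s$ and $1\le i\le D^2$. For fixed $q$, there are $O(D^4)$ slots. Choose a prime $p$ between $D^{0.2}$ and $2D^{0.2}$, and give each slot its own polynomial $F$ over $\FF_p$ of degree at most $20$. Choose disjoint blocks of $\lceil D^{0.7}\rceil$ coordinates, indexed by the pairs $(l,x)$ with $1\le l\le\max m_s$ and $x\in\FF_p$. The \emph{candidates} for a slot are the vectors
\[
\nu=\eps\sum_{l=1}^{m_s}\pm e_{i_l}\,,\qquad\text{where }i_l\text{ is in the block }(l,F(l))\,.
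\]
Candidates for different slots have at most $20$ coordinates of their supports in common. Since $0.7m_s>0.68\,\eps^{-2}$, the number $N$ of candidates for a slot satisfies $N/|G|\ge D^{20}$ when $q$ and $D$ are large.

Call $\nu$ \emph{good} if $2b+2\nu-\zeta_s\in\Lambda$. Within a slot, these vectors are distinct and nonzero modulo $\Lambda_0$. Two candidates are good independently unless their vectors are proportional over $\FF_q$. Hence, if $|\psi|\le1$, the sum of $\psi(\nu)$ over the good candidates has variance at most $qN/|G|$. By Chebyshev's inequality, it differs from its mean by more than $D^{-2}N/|G|$ with probability at most $qD^{-16}$.

Apply this in every slot to $\psi=1$ and to the coordinates of $\nu/\eps$, which have mean zero. We can then fix $\Lambda$ so that (L) holds, every slot has good candidates, and their mean has $|\cdot|_1$-norm at most $2/D$.

For each pair $(s,b)$, choose one good candidate in each of its $D^2$ slots, independently and uniformly. The expected $|\cdot|_1$-norm of their average is at most $2/D+(m_s/D)^{1/2}<1$. Fix a choice where this norm is less than one, and let $\cA_s$ consist of the resulting points $b+\nu$. The convex hull of $\cA_s$ comes within $|\cdot|_1$-distance one of every $b\in B_s$. This gives (A2), and (A4) holds by construction.

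\emph{Two new anchors.} Anchors from different slots, after any sign changes and translations in $\Lambda$, differ by an odd multiple of $\eps$ in at least $m_s+m_{s'}-2d_0-42$ coordinates. Their squared distance is at least $1.96-O(\eps^2)$.

Two distinct images of the same anchor differ, up to sign, by a nonzero vector in $\Lambda$ or, if $s$ is steering, by a vector in $\zeta_s+\Lambda$. In the latter case the $E$-coordinate of $\zeta_s$ is $2c$. All of these vectors have norm greater than one, by (L) and Lemma \ref{l:escape}(c).

\emph{A new anchor and the network.} Suppose that $a=b+\nu$ sees $y+\lambda$, where $y$ is a point of the original network and $\lambda\in\Lambda$. Discard $E$ and the $O(d_0)$ coordinates where $b$ or $\zeta_s$ is nonzero or $y$ is not a multiple of $100$. Primes will denote projection to the remaining coordinates. Moving an element of $\Lambda_0$ from $y$ to $\lambda$, we may assume $y'=0$. With $\bar\lambda=2a-\zeta_s-\lambda\in\Lambda$, we get
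\[
|\lambda'|^2+|\bar\lambda'|^2=2|a'|^2+2|\lambda'-a'|^2\le4+2\eps^2\,.
\]
By (L), one of $\lambda$ and $\bar\lambda$ is in $\Lambda_0$.

If $\lambda\in\Lambda_0$, then $y+\lambda$ is in the original network and $y+\lambda-y_{s^+}$ has at most $2d_0$ nonzero coordinates in $\RR^D$. Since $|\nu|=r_s+O(\eps)$ and each coordinate of $\nu$ has size at most $\eps$, property (M1) gives
\[
\|y+\lambda-a\|=\|y+\lambda-y_{s^+}\|_{r_s}+O(\eps)\,.
\]
The margins in Lemma \ref{l:wells} do not depend on $D$. For small $\eps$, it follows that $y+\lambda$ is a station in $W_s$. Conversely, the same formula puts every station in $W_s$ at distance less than one from $a$.

If $\bar\lambda\in\Lambda_0$, write $y+\lambda-a=(y-\bar\lambda)-(\zeta_s-a)$ and argue in the same way with the well $\zeta_s-W_s$. This gives exactly the stations in $2a-W_s$ and proves (A3).
\end{proof}

We fix $D$, $\Lambda$ and the anchors. For a last station $s$, let $\cA_s$ be the three terminal anchors that it sees. Give the anchors in $\cA_s$ the level of $s$, and let $V_a$ be the set of stations that see $a$. Lemma \ref{l:wells}, (N1) and the proposition give:
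\begin{enumerate}
\item[(B1)] $V_a$ is symmetric about $a$, so $a$ is the mean of its stations.
\item[(B2)] A station $s$ sees the anchors in $\cA_s$, and all other anchors that it sees have lower level.
\item[(B3)] There are positive weights $\bar w_a$, invariant under $\Lambda$ and $y\mapsto-y$, with $\sum_{\cA_s}\bar w_a=1$ and $\sum_{\cA_s}\bar w_a\,a=y_{s^+}$.
\item[(B4)] If $s$ is steering, then $\cA_s$ is disjoint from all other $\cA_{s'}$, and the vectors $a-y_{s^+}$ with $a\in\cA_s$ span $Y_D$.
\end{enumerate}
The weights in (B3) can be chosen consistently because the points of each $\cA_s$ lie in different orbits. By periodicity, all of our strict inequalities hold with a uniform margin.

\section{The route of the messengers}

Given a fork $\pm(c+p_j+\lambda)$, where now $\lambda\in\Lambda$, write $\lambda$ in the basis of $\Lambda_0$ formed by the vectors in \eqref{e:route}. Let $z_i$ be the integer part of the $i$th coordinate plus $1/2$. The two tracks from the fork change one of the $z_i$ by $\pm1$. The track is \emph{inward} if the change and $z_i$ have opposite signs, and \emph{outward} otherwise.

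Fix a large integer $k$ and set $\theta=k/(k+1)$. Consider the Markov chain $P$ on the stations and forks that follows the tracks and goes inward with probability $(k+1)/(2k+1)$. Give a fork the measure $\theta^{\sum|z_i|}$. Give a station the measure of the fork where its track begins, times the probability of that track. Detailed balance for each $z_i$ shows that this measure is invariant.

The measure is finite and positive, so the chain splits into closed irreducible classes. By going inward, we see that each class contains a \emph{central} fork, where $j=0$ and all $|z_i|=1/2$. In particular, there are finitely many classes. Let $\pi$ be the measure normalized to have mass one on each class.

The forks of any two classes correspond, with the same $j$ and $|z_i|$, by changing the overall sign, the coset of $\Lambda_0$ and the signs of the $z_i$. The probability of each track is $1/2+O(1/k)$. Hence the normalizing constants agree up to a factor $1+O(1/k)$ and
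\begin{align}\label{e:slow}
\pi_s/\pi_{s'}=1+O(1/k)\quad\text{for all }a\text{ and }s,s'\in V_a\,.
\end{align}

The actual route is deterministic. Start one messenger at a central fork in each class. On its successive visits to any given fork, it follows the periodic word
\begin{align}\label{e:word}
\mathrm{I}\,(\mathrm{IO})^k\;\mathrm{I}\,(\mathrm{IO})^k\cdots,
\end{align}
where I means inward and O means outward. Let $N_s(t)$ be the number of visits to $s$ before time $t$.

\begin{Lem}\label{l:route}
Let $L\ge1$ be an integer and $t<\theta^{-L}$. Up to time $t$, the messengers only visit forks with all $|z_i|\le L+1$. Moreover, there is $C$, independent of $L$, $t$ and $s$, so that
\[
|N_s(t)-t\,\pi_s|\le C\,L^{D+5}\,.
\]
\end{Lem}

\begin{proof}
In each initial segment of \eqref{e:word}, the number of O's is at most $\theta$ times the number of I's. Fix a messenger and an index $i$. For $l\ge1$, let $U_l$ count the departures that take $z_i$ from $l-1/2$ to $l+1/2$. There are at most $U_l$ departures in the reverse direction, so $U_{l+1}\le\theta\,U_l$. Hence $U_{L+1}\le\theta^Lt<1$. Negative values of $z_i$ are treated in the same way.

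Let $X$ be the Markov chain in the class of $s$, and let $\tau$ be its hitting time of the starting fork. An update of $z_i$ changes $z_i^2$ on average by $1-2|z_i|/(2k+1)$. Every $z_i$ is updated in the course of $4D$ consecutive forks. Thus, outside a finite set, $\sum z_i^2$ decreases on average by at least one over $4D$ forks. Foster's criterion, \cite[Chapter 11]{MT}, gives $\mathbf E_x\tau\le C(1+\sum z_i^2)$.

The function
\[
f(x)=\mathbf E_x\sum_{0\le i<\tau}\big(1_s(X_i)-\pi_s\big)
\]
solves $f-Pf=1_s-\pi_s$. It is bounded by $CL^2$ on the states visited and their successors. If $x_0,x_1,\dots$ is the route of the messenger, then
\[
N_s(t)-t\pi_s=f(x_0)-f(x_t)+\sum_{i<t}\big(f(x_{i+1})-Pf(x_i)\big)\,.
\]
The terms in the sum vanish unless $x_i$ is a fork. At each fork they cancel over every full period of \eqref{e:word}. The estimate follows since $O(L^{D+3})$ forks are visited.
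\end{proof}

\section{Balancing the pulls}

By \eqref{e:slow}, the two sides of an anchor are visited almost equally often. We will now move the stations and anchors slightly to make the pulls cancel exactly. The sets $V_a$ and the viewers of the guides will always be those of the unperturbed network. Write $\tilde y_s=y_s+\xi_s$ for the displaced stations and forks, where $|\xi_s|\le1$.

\subsection{The motion of the guides}
Each guide will consist of $K$ members. A \emph{pass} of type $\sigma$ is the following update of the three guides at a fork. The messenger starts at the displaced fork. It \emph{lands} at the average of itself and the members of $g_1$, $g_2$ and, if $\sigma=+1$, of $g_0$. The landing point takes the place of the first station of track $\sigma$. The messenger then visits the other displaced stations of the track. At each of its viewers, a guide moves the fraction $1/(K+1)$ of the way to the messenger. We perform passes in the order $\sigma_0,\sigma_1,\dots$ given by \eqref{e:word}.

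The \emph{averaged equations} say that the two landing points are given by \eqref{e:first}, and that each guide is the mean of the combined list of its viewers on the two tracks. The landing points make up at most a third of each list, so these equations have a unique solution. It consists of convex combinations of the fork and the other stations, with positive weight on the fork. By (V), it is the unperturbed configuration when $\xi=0$.

\begin{Lem}\label{l:guides}
There is a unique motion of the guides that has period $2k+1$ passes, and it depends continuously on $\xi$. As $k,K\to\infty$, the guides and landing points converge uniformly to the solution of the averaged equations.

For large $k$ and $K$, there is also a vector $\omega$, independent of $\xi$ and tending to zero, with the following property. Suppose that the pullers of $g_0$ are displaced by $\omega$ relative to the fork. Then, at the start of pass $i$, the distance from $g_0$ to the fork is less than one if $\sigma_i=1$ and greater than one if $\sigma_i=-1$. The margin depends only on $k$ and $K$.
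\end{Lem}

\begin{proof}
A pass takes convex combinations and moves each guide toward at least one prescribed point. It is therefore a contraction for the maximum norm on the three guides. This gives existence, uniqueness and continuity.

In the periodic motion, a guide is an average of the past positions of the messenger at its viewers, with weights decreasing by the factor $K/(K+1)$. Apart from one pass in each period, the word consists of pairs IO. Hence the total weights of the entries in the combined list become equal as $k,K\to\infty$. The largest deviation $e$ from the averaged solution therefore satisfies $e\le e/3+o(1)$, and so tends to zero.

For the last claim, center the coordinates of Subsection \ref{s:fork} at the displaced fork. The motion of $g_0$ then takes place in $\RR^D$ and does not depend on $\xi$. A pass of type $\sigma$ acts by $g\mapsto\kappa g+(1-\kappa)h_\sigma$. Here $\kappa=(K/(K+1))^3$ and $h_\sigma$ is an almost uniform average of the three viewers. Extend the $\sigma_i$ periodically to $i\in\ZZ$ and set $S_m(i)=\sigma_{i-1}+\dots+\sigma_{i-m}$. Summation by parts shows that $g_0$ starts pass $i$ at $h(\rho_i)$, where
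\[
h(\rho)=\frac{1+\rho}2\,h_++\frac{1-\rho}2\,h_-\,,\qquad\rho_i=(1-\kappa)^2\sum_{m\ge1}\kappa^{m-1}S_m(i)\,.
\]

Two blocks of \eqref{e:word} with the same length have numbers of O's that differ by at most one. Thus, if $\sigma_i=1$ and $\sigma_j=-1$, then $S_m(i)\le S_m(j)$ for all $m$, with strict inequality for $m=2k$. So there is a number $\rho^*$ with $\rho_i<\rho^*<\rho_j$ for all such $i$ and $j$. Since $|S_m|\le2+m/(2k+1)$, we have $\rho^*\to0$.

By (V), $h(\rho^*)=e_1+o(1)+(5/6+o(1))\,\omega$, where the $o(1)$ terms do not depend on $\omega$. We can therefore choose $\omega\in\RR^D$, tending to zero, so that $h(\rho^*)=e_1$. Then $h_\pm\to(1\pm1/6)e_1$, so $|h(\rho)|$ is strictly increasing on $[-1,1]$. This proves the claim. There are only two cases, according to which track is inward, so the margin is uniform over the forks.
\end{proof}

\subsection{An exactly balanced network}
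Let $\beta$ be large. We give the anchor $a$ the mass and position
\begin{align}\label{e:balance}
\mu_a=w_a\,\beta^{\lev(a)}\,,\qquad\tilde a=\frac{\sum_{s\in V_a}\pi_s\,\tilde y_s}{\sum_{s\in V_a}\pi_s}\,.
\end{align}
Here $w_a=\bar w_a$, except when $a\in\cA_s$ for a steering station $s$. In that case $w_a\in[\bar w_a/2,2\bar w_a]$ is to be chosen.

\begin{Pro}\label{p:balance}
For large $k$, $K$ and $\beta$, we can choose $\xi$ and $w$ so that:
\begin{enumerate}
\item[(E1)] For each station $s$, the point $\tilde y_{s^+}$ is the barycenter, with masses $\mu_a$, of the points $\tilde a$ with $s\in V_a$.
\item[(E2)] If $s$ is the first station on a track, then $\tilde y_s$ is the mean over one period of the landing points for that track.
\item[(E3)] The pullers of $g_0$ are displaced by $\omega$ relative to their fork, and the pullers of $g_1$ and $g_2$ are not displaced.
\end{enumerate}
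Moreover, $\sup|\xi_s|\to0$ as $k,K,\beta\to\infty$.
\end{Pro}

\begin{proof}
Leave out (E1) at the steering stations for the moment. The other conditions prescribe the displacement of each station and fork exactly once. Here we use that the two last stations before a fork see the same anchors. By (B1)--(B3), \eqref{e:slow} and Lemma \ref{l:guides}, these conditions have the form
\[
\xi=Q\,\xi+R(\xi,w)\,,
\]
where $R\to0$ uniformly as $k,K,\beta\to\infty$. The linear operator $Q$ does not depend on these parameters and is given as follows:
\begin{itemize}
\item If $s$ is not steering, then $(Q\xi)_{s^+}=\sum_{a\in\cA_s}\bar w_a\,|V_a|^{-1}\sum_{s'\in V_a}\xi_{s'}$.
\item At a first station, $Q\xi$ is given by the averaged equations.
\item At a puller of $g_0$, $Q\xi$ is the value of $\xi$ at the fork.
\item At all other pullers, $Q\xi=0$.
\end{itemize}

Thus $Q$ is a $\Lambda$-periodic substochastic matrix of finite range. It gives positive weight to the step from $s^+$ back to $s$ unless $s^+$ is a puller. It also gives positive weight to the step from a first station, or a puller of $g_0$, to its fork. The last puller on each track belongs to $g_1$, so from every point a bounded number of these steps leads to a zero row. Hence some power of $Q$ has norm less than one on bounded functions, and $1-Q$ has a bounded inverse.

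Set $\eta=\|(1-Q)^{-1}\|\,\sup|R|$, which tends to zero. On the set of pairs $(\xi,w)$ with $|\xi_s|\le\eta$ and $w$ as above, define $\xi'=(1-Q)^{-1}R(\xi,w)$. For each steering station $s$, define $w'$ on $\cA_s$ to be the solution closest to $\bar w$ of
\[
\sum_{a\in\cA_s}w'_a\,(\tilde a-\tilde y_{s^+})=-\sum_{a\notin\cA_s,\ s\in V_a}w_a\,\beta^{\lev(a)-\lev(s)}\,(\tilde a-\tilde y_{s^+})\,.
\]
The right side tends to zero by (B2). The vectors on the left converge to $a-y_{s^+}$. By (B3) and (B4), $w'$ is well defined and converges uniformly to $\bar w$.

For large parameters, $(\xi,w)\mapsto(\xi',w')$ therefore maps a product of compact convex sets to itself. It is continuous in the product topology, since $Q$ and $R$ have finite range and the series for $(1-Q)^{-1}$ converges in norm. The Schauder--Tychonoff theorem gives a fixed point, and a fixed point satisfies (E1)--(E3).
\end{proof}

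We now fix $k$, $K$ and $\beta$ so large that the displaced stations, forks, anchors, guides and landing points satisfy all of our strict inequalities with a uniform margin. We also require that consecutive points of each route stay a definite distance apart.

\section{Following the route}

It remains to show that a true solution stays close to the balanced network. The errors cannot simply be added, since there are exponentially many rounds. The next lemma uses the variance lost in each average to absorb them. Its bound does not depend on time.

\begin{Lem}\label{l:shadow}
Let $A(t)$ be stochastic matrices, and let the points $x_i(t)$ lie in the Euclidean ball of radius $R$ about the origin. Set
\[
m_i(t)=\sum_jA_{ij}(t)\,x_j(t)\,,\qquad v_i(t)=\sum_jA_{ij}(t)\,|x_j(t)-m_i(t)|^2\,.
\]
Suppose that $|x_i(t+1)-m_i(t)|\le\eta\,v_i(t)$ for $t<T$, where $4\eta R\le1$. If $u(0)=x(0)$ and $u(t+1)=A(t)u(t)$, then $|u_i(t)-x_i(t)|\le2\eta R^2$ for $t\le T$.
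\end{Lem}

\begin{proof}
The function $\psi_i(t)=R^2-|x_i(t)|^2$ is nonnegative and satisfies
\begin{align*}
\psi_i(t+1)-\sum_jA_{ij}(t)\,\psi_j(t)&=v_i(t)+|m_i(t)|^2-|x_i(t+1)|^2\\
&\ge(1-2\eta R)\,v_i(t)\ge v_i(t)/2\,.
\end{align*}
Induction on $t$ gives $|u_i(t)-x_i(t)|\le2\eta\,\psi_i(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:model}]
Let $L$ be a large integer and set $M=L^{D+8}$. Constants will not depend on $L$. By Lemma \ref{l:route}, the routes stay in a ball of radius $CL$ at times $t<\theta^{-L}$. The committee consists of the messengers, $K$ members for each guide within distance three of this ball, and $M_a=\lceil M\mu_a\rceil$ members for each such anchor. Its size is at most $CL^{2D+11}$.

Define an approximate solution $x$ as follows. The guides perform the periodic motion of Lemma \ref{l:guides} as their messenger passes, and rest in between. Each messenger follows its route through the points $\tilde y_s$, except that it is at the current landing point when it visits a first station. The members of the anchor $a$ are at
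\[
x_a(t)=\tilde a+\frac1{M_a}\sum(y-\tilde a)\,,
\]
where the sum is over all visits to $V_a$ before time $t$ and $y$ is the position of the visitor. By (E2), \eqref{e:balance} and Lemma \ref{l:route}, this sum equals
\[
\sum_{s\in V_a}\big(N_s(t)-t\pi_s\big)(\tilde y_s-\tilde a)+O(1)=O(L^{D+5})\,.
\]
Hence $|x_a(t)-\tilde a|=O(L^{-3})$.

Call a neighbor relation at time $t$ \emph{correct} if it is the one prescribed by the network and the route. This means that members of the same anchor or guide are neighbors, and that each messenger is a neighbor of the anchors and guides that it is meant to see. We allow further pairs only when they consist of two messengers that are both at stations.

By (N1)--(N3), (A1), (A3), (E3) and Lemma \ref{l:guides}, there is $\eps_0>0$, independent of $L$, with the following property. Any configuration within $\eps_0$ of $x(t)$ has a correct neighbor relation, for any norm within a factor $1+\eps_0$ of $\|\cdot\|$. In particular, a messenger at a fork sees no other messenger, since the four tracks in (N3) belong to its own class.

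Let $A(t)$ be the averaging matrix of any correct relation. We check the hypothesis of Lemma \ref{l:shadow}.
\begin{itemize}
\item The error $x_i(t+1)-m_i(t)$ vanishes for a guide, for a messenger at a fork, and for an anchor that has no visitor.
\item For a messenger at a station, the anchors that it sees have total size comparable to $M$, and it has boundedly many other neighbors. By (E1), the error is $O(L^{-3})$. The variance is at least $1/C$, since it sees at least two separated anchors and all anchors have comparable size.
\item A member of an anchor with $j\ge1$ visitors has average $x_a+(M_a+j)^{-1}\sum(y-x_a)$. Since $j$ is bounded, the error is $O(L^{-3}/M)$. The variance is at least $1/(CM)$, since the visitors are a definite distance from the anchor.
\end{itemize}
The hypothesis therefore holds with $\eta=CL^{-3}$ and $R=CL$.

Let $u$ solve \eqref{e:HK} with $u(0)=x(0)$. If its neighbor relations are correct before time $t$, then Lemma \ref{l:shadow} puts $u(t)$ within $C/L$ of $x(t)$. For large $L$, its relation at time $t$ is then correct as well. By induction this holds for all $t<\theta^{-L}$, and the messengers keep moving throughout. Thus
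\[
T_\cB\big(\lceil CL^{2D+11}\rceil\big)\ge\theta^{-L}-1\,.
\]
Since $T_\cB$ is nondecreasing, the theorem follows with $\alpha=1/(2D+12)$.
\end{proof}

\section{Uniform weights}

The slow convergence needs the normalization in \eqref{e:HK} as well as the non-Euclidean norm. In the main model of \cite{CM}, the weights are divided by $n-1$ instead. The standard variance argument then gives a polynomial bound for every norm; cf.\ the reversible systems in \cite{Ch}.

\begin{Pro}
Let $\cB$ be any normed space and suppose that
\[
u(v,t+1)=u(v,t)+\frac1{2(n-1)}\sum_{\tilde v\in N(v,t)}\big(u(\tilde v,t)-u(v,t)\big)\,.
\]
For $0<\eta\le1$, there are at most $2n^7\eta^{-2}$ times at which some two members are at a distance in $[\eta,1]$.
\end{Pro}

\begin{proof}
An Auerbach basis for the span of the initial rankings gives at most $n$ functionals $f_i$ of norm one with $\|x\|\le\sum|f_i(x)|$. For each $i$, split the initial values of $f_i\circ u$ into groups at the gaps longer than one. By the maximum principle, these groups never interact. After subtracting the initial minimum of each group, the sum of the squares of the values is at most $n^3$.

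The weights are symmetric. The computation in \cite[Section 13]{CM} therefore shows that this sum drops in each round by at least $\frac1{2n}\sum|f_i(u(v,t)-u(\tilde v,t))|^2$, summed over unordered pairs of neighbors. A pair at a distance in $[\eta,1]$ thus lowers one of these sums by at least $\eta^2/(2n^3)$.
\end{proof}

\end{document}
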